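# Critical points of equal-weight Gaussian mixtures: the sharp threshold for the bound $2n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $n$ one-dimensional Gaussians with equal weights and common variance $\sigma^2$ has at most $2n-1$ critical points. We improve this bound when the means lie in an interval of length $L\sigma$. As $n\to\infty$, the threshold value of $L$ above which $2n-1$ can be attained is $(\pi\sqrt2+o(1))\,n/\sqrt{\ln n}$. If $n$ is large and $L$ is below the threshold by a fixed factor, the largest number of critical points falls short of $2n-1$ by a quantity of exact order $\min\{n,n^2/L^2\}$.

## 1 Introduction

Let $\varphi_\tau(x)=(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)}$ and $\varphi=\varphi_1$. Given $\sigma>0$ and real numbers $\mu_1<\dots<\mu_n$, we study the *Gaussian mixture*

$$f(x)=\sum_{i=1}^n\varphi_{\sigma^2}(x-\mu_i).$$

Throughout the paper the weights are equal and the variance is common, as in the paper of Doan and Novikov [DN]. Up to a constant factor, these are the Gaussian kernel density estimates of statistics (see [S]). We call $(\mu_n-\mu_1)/\sigma$ the *spread* of $f$.

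The *critical points* of $f$ are the real zeros of $f'$. The main theorem of [DN] bounds their number by $2n-1$. The corresponding bound for local maxima goes back to Silverman [S]. We need the bound with multiplicities.

**Lemma 1.** *The critical points of $f$ lie in $[\mu_1,\mu_n]$, and there are at most $2n-1$ of them, counted with multiplicity.*

*Proof.* Outside $[\mu_1,\mu_n]$ all terms of $f'$ have the same sign. The function $e^{x^2/(2\sigma^2)}f'(x)$ is a sum of $n$ distinct exponentials with coefficients of degree one. Such a sum has at most $2n-1$ real zeros [PS, Part V, Problem 75]. □

For fixed means, the bound is attained when $\sigma$ is small enough. This leaves open how small $\sigma$ must be, and what replaces $2n-1$ for larger $\sigma$.

**Problem 1.** Find the largest number $\mathcal N(n,L)$ of critical points of a mixture with $n$ means and spread at most $L$.

Dytso, Yagli, Poor and Shamai [DYPS], and independently Polyanskiy and Wu [PW], proved the bound $O(L^2)$ for $L\ge1$, even for arbitrary weights. Kashyap and Krishnapur [KK] attained this order with about $L^2$ equally spaced means. These results improve on $2n-1$ only for $L=O(\sqrt n)$. Recent work on general mixtures, such as [AR] and [N], concerns finiteness and bounds in terms of the dimension and $n$. As far as we know, $2n-1$ has remained the best bound when $L/\sqrt n\to\infty$. We prove the following.

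**Theorem 1.** *There is an absolute constant $C$, and for every $\epsilon\in(0,1)$ there are $c>0$ and $n_0$, such that the following holds for $n\ge n_0$.*

*(a) If $0<L\le(\pi\sqrt2-\epsilon)\,n/\sqrt{\ln n}$, then*

$$2n-1-C\min\Big\{n,\frac{n^2}{L^2}\Big\}\ \le\ \mathcal N(n,L)\ \le\ 2n-1-c\min\Big\{n,\frac{n^2}{L^2}\Big\}.$$

*The upper bound also holds when critical points are counted with multiplicity.*

*(b) If $L\ge(\pi\sqrt2+\epsilon)\,n/\sqrt{\ln n}$, then $\mathcal N(n,L)=2n-1$.*

In particular, the supremum of those $\sigma$ for which some $n$ means in $[0,1]$ give $2n-1$ critical points is

$$(1+o(1))\,\frac{\sqrt{\ln n}}{\pi\sqrt2\,n}.$$

The constants $c$ and $n_0$ come from a compactness argument and are not explicit. We make no claim about unequal weights. By rescaling, we assume from now on that $\sigma=1$.

## 2 Small variance case

We begin with the constructions. As in [KK], the model is an infinite arithmetic progression of means, which is handled by Poisson summation. Truncating the progression may destroy critical points near its ends. To keep all of them, we will let the step grow very slowly towards the ends.

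**Lemma 2.** *Let $k\ge1$, $h=2\pi/k$ and $\theta(x)=\sum_{l\in\mathbb Z}\varphi(x-lh)$. Then*

$$\theta'(-h/4)=-\theta'(h/4)\ge\tfrac14e^{-k^2/2}.$$

*Proof.* Put $q=e^{-k^2/2}$. Poisson summation gives $\theta(x)=h^{-1}\sum_m q^{m^2}e^{imkx}$. Hence

$$-\theta'(h/4)=\frac{k^2}{\pi}\left(q-3q^9+5q^{25}-\cdots\right)\ge\frac q\pi(1-3e^{-4})\ge\frac q4 .\qquad\square$$

**Proposition 1.** *If $n/L$ exceeds a suitable absolute constant, then $\mathcal N(n,L)\ge 2n-9-16\pi n^2/L^2$.*

*Proof.* Take $h=L/n$, $k=2\pi/h$ and $\mu_i=ih$. On $[\mu_1+2k,\mu_n-2k]$, comparison of the missing terms with an integral gives

$$|f'-\theta'|\le2\,(2k+h^{-1})\,\varphi(2k)<\tfrac14e^{-k^2/2}$$

for large $k$. This interval contains both points $\mu_i\pm h/4$ for all but at most $2k^2/\pi+4$ indices $i$. By Lemma 2, the signs of $f'$ at these points alternate. So $f'$ has at least $2n-9-4k^2/\pi$ zeros. □

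**Proposition 2.** *For every $b\in(0,2)$ there are mixtures with $n$ means, $2n-1$ distinct critical points and spread $(2\pi/\sqrt b+o(1))\,n/\sqrt{\ln n}$.*

*Proof.* Let $A\ge100$ be a large constant depending only on $b$. For $1\le i\le n$ put

$$t_i=\min\{i,n-i\},\qquad T_i=A+t_i,\qquad k_i=\sqrt{1+b\ln(T_i/A)},\qquad h_i=2\pi/k_i,$$

and choose means with $\mu_{i+1}-\mu_i=h_i$. We have $h_i\le2\pi$, and $t_i\ge n/\ln n$ for all but $O(n/\ln n)$ indices. This gives the stated spread.

Fix $i$, write $T,k,h$ for $T_i,k_i,h_i$, and let $x=\mu_i\pm h/4$. Since $k_{i+l}^2\le k^2(1+2|l|/T)$, we have

$$|\mu_{i+l}-\mu_i|\ge h|l|\,(1+2|l|/T)^{-1/2}\ge0.99\,h\sqrt{|l|}.$$

Thus for $l\ne0$ the points $\mu_i+lh$ and $\mu_{i+l}$ (when it exists) lie on the same side of $x$, at distance at least $0.7h\sqrt{|l|}$ from it. The same estimate shows that the intervals $[\mu_i-h_i/4,\mu_i+h_i/4]$ are disjoint. It therefore suffices to prove that

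$$f'(\mu_i-h/4)>0>f'(\mu_i+h/4).\tag{1}$$

Suppose first that $t_i<\sqrt A$. For large $A$ we then have $6\le h\le2\pi$. The $i$-th term of $f'(x)$ has the required sign, and its modulus is at least $\frac\pi2\varphi(\frac\pi2)>0.18$. The other terms contribute at most $2\sum_{l\ge1}4\sqrt l\,\varphi(4\sqrt l)<0.01$. So (1) holds.

Now suppose that $t_i\ge\sqrt A$. Then $T\le2t_i^2$, so $\mu_{i+l}$ exists for $|l|\le\sqrt T/2$. The derivative of $s\mapsto2\pi(1+b\ln(s/A))^{-1/2}$ has modulus at most $2\pi/s$ for $s\ge A$. Hence, for these $l$,

$$|\mu_{i+l}-\mu_i-lh|\le4\pi l^2/T.$$

We compare $f'(x)$ with $\theta'(x-\mu_i)$ term by term, using $|\varphi'(s)|+|\varphi''(s)|=O(e^{-s^2/4})$. For $|l|\le\sqrt T/2$ we apply the mean value theorem. For the other $l$ we bound the terms separately and use $1\le4l^2/T$. The result is

$$|f'(x)-\theta'(x-\mu_i)|\le\frac{C_1}{T}\sum_{l\ge1}l^2e^{-h^2l/10}\le\frac{C_2k^6}{T},$$

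with absolute constants $C_1,C_2$. Put $s=T/A\ge1$. The ratio of the last expression to $\frac14e^{-k^2/2}$ is

$$O\big(A^{-1}(1+2\ln s)^3s^{b/2-1}\big).$$

Since $b<2$, this is less than $1$ for all $s\ge1$ once $A$ is large. Lemma 2 now gives (1). □

## 3 General case

We turn to the upper bound for arbitrary means. As in [S] and [DN], we use the fact that

$$u(x,\tau)=\sum_{i=1}^n\varphi_\tau'(x-\mu_i)$$

solves the heat equation $\partial_\tau u=\frac12\partial_x^2u$. We write $u(x)=u(x,1)=f'(x)$. The plan is as follows.

1. Compare the numbers of means and of critical points on a half-line, by counting the zeros of $u(\cdot,\tau)$ that cross its endpoint (Lemmas 3 and 4).
2. Assume that few critical points are lost, rescale, and pass to a limit of $\ln|u|$ in the complex plane (Lemmas 5 and 6).
3. Show that near the real axis every non-trivial limit looks like that of an arithmetic progression (Propositions 3, 4 and 5).
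4. Deduce that the density of the means changes so slowly that the spread must be large.

We need some notation. Let $\nu$ be the counting measure of the means, and $\zeta$ that of the critical points, with multiplicity. Put

$$D=2n-\zeta(\mathbb R),\qquad E(x)=2\nu(-\infty,x]-\zeta(-\infty,x],\qquad F(a)=\#\{\tau\in(0,1]:u(a,\tau)=0\}.$$

**Lemma 3.** *If $a$ is neither a mean nor a critical point, then $-F(a)\le E(a)\le D+F(a)$.*

*Proof.* This is Sturm's argument for parabolic equations (see [A]). We may assume that $F(a)<\infty$.

Let $x_0$ be a real zero of $u(\cdot,\tau_0)$ of order $p$. By Taylor's formula and the heat equation, as $\delta\to0$ the functions

$$\delta^{-p}u(x_0+\delta z,\tau_0-\delta^2)\qquad\text{and}\qquad\delta^{-p}u(x_0+\delta z,\tau_0+\delta^2)$$

converge locally uniformly to non-zero multiples of $He_p(z)$ and $He_p(iz)$. Here $He_p$ is the Hermite polynomial, whose zeros are real and simple. By Rouché's theorem, the $p$ complex zeros of $u(\cdot,\tau)$ near $x_0$ are all real shortly before $\tau_0$, and at most one of them is real shortly after $\tau_0$.

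All real zeros stay in $[\mu_1,\mu_n]$. So the number of zeros in $(a,\infty)$, with multiplicity, can increase only at times when $u(a,\tau)=0$, and then by at most one. For small $\tau$ there is a zero close to each mean and one more between any two consecutive such zeros. By Lemma 1 there are no others. Therefore

$$\zeta(a,\infty)\le2\nu(a,\infty)+F(a).$$

The same holds for $(-\infty,a)$, and these are the two claimed inequalities. □

**Lemma 4.** *Let $\tau_0,r>0$ and suppose that*

$$|u(a,\tau_0)|>\sum_{|\mu_i-a|>r}|\varphi'_{\tau_0}(a-\mu_i)|.$$

*Then $u(a,\cdot)$ has at most $\nu[a-r,a+r]$ zeros in $(0,\tau_0]$.*

*Proof.* Let $S(t)$ be the sum of $\varphi'_{\tau_0}(a-\mu_i)$ over all $i$ with $(a-\mu_i)^2\le2t$. For $s=1/\tau-1/\tau_0>0$ we have

$$u(a,\tau)=(\tau_0/\tau)^{3/2}\,s\int_0^\infty S(t)e^{-st}\,dt.$$

By hypothesis $S$ has constant sign on $[r^2/2,\infty)$, so it changes sign at most $\nu[a-r,a+r]$ times. By Laguerre's rule [PS, Part V, Problem 80], the Laplace transform of $S$ has no more positive zeros than $S$ has sign changes. □

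We will use three standard facts. Let $s_j$ be subharmonic functions on a plane domain, locally uniformly bounded above.

* **(S1)** A subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $s$. In the second case the Riesz measures converge vaguely.
* **(S2)** If $s_j\to s$ in $L^1_{\rm loc}$, then $\limsup_j\sup_Q(s_j-g)\le\sup_Q(s-g)$ for every compact $Q$ and continuous $g$.
* **(S3)** If $s_j\to s$ in $L^1_{\rm loc}$ and $\chi\in C_c^\infty(\mathbb R)$, then, on horizontal segments inside the domain, $\int\chi(X)s(X+iY)\,dX$ is finite and continuous in $Y$. It is the limit of the same integrals of $s_j$.

For (S1) and (S2) see [H, Theorem 4.1.9]. Fact (S3) follows from the Riesz representation, because the logarithmic potential of $\chi\,dX$ is continuous.

Define the *scale* $K$ of a mixture as the largest $r$ such that some closed interval of length $r$ contains at least $r^2$ means. Then $1\le K\le\sqrt n$. By maximality, every closed interval of length $K$ contains at most $K^2$ means. Consequently, with an absolute constant $C_3$,

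$$|u(x+iy)|\le C_3K^2(1+|y|)\,e^{y^2/2}.\tag{2}$$

Similarly, for fixed $r>0$ and for $\tau$ in a compact subset of $(0,1]$, as $K\to\infty$,

$$\sum_{|\mu_i-a|>rK}|\varphi_\tau'(a-\mu_i)|\le\exp\Big(-\frac{r^2K^2}{2\tau}+o(K^2)\Big).\tag{3}$$

Call a sequence of mixtures *almost extremal* if

$$K\to\infty\qquad\text{and}\qquad D=o(K^2).$$

This property survives passing to a subsequence and translating each mixture arbitrarily. Until the proof of Theorem 1 we consider such a sequence, and we suppress its index.

Write $Z=X+iY$. After passing to a subsequence, we may assume that

$$K^{-2}\sum_i\delta_{\mu_i/K}\to\nu_\infty\ \text{ vaguely},\qquad K^{-2}\ln|u(KZ)|\to\frac{Y^2}2-w(Z)\ \text{ as in (S1)}.\tag{4}$$

We allow $w\equiv+\infty$. Open intervals of length one have $\nu_\infty$-measure at most $1$. The measures $K^{-1}f(KX)\,dX$ also converge to $\nu_\infty$, since they are the convolutions of the measures in (4) with $\varphi_{1/K^2}$.

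The function $w$ is lower semicontinuous and even in $Y$, and $w\ge0$ by (2). If $w\not\equiv\infty$, then

$$\Delta w=1-2\pi\rho,\tag{5}$$

where $\rho$ is the limit of $K^{-2}$ times the counting measure of the complex zeros of $u(KZ)$.

Let $J$ be a component of the open set $\{X\in\mathbb R:w(X)>0\}$. By (S2), $u(KX)$ is exponentially small in $K^2$ on compact subsets of $J$. So there is a number $\kappa_J\ge0$ such that

$$K^{-1}f(KX)\to\frac{\kappa_J}{2\pi}\ \text{ locally uniformly on }J,\qquad\nu_\infty|_J=\frac{\kappa_J}{2\pi}\,dX.\tag{6}$$

The equality of the weights is essential here: it makes the height of $f$ equal to the density of the means.

We call $J$ *active* if, for every $X\in J$, the function $w$ vanishes somewhere on the segment $X+i[0,\kappa_J]$. In that case $\kappa_J>0$.

**Lemma 5.** *If $J$ is not active and $I\subset J$ is a compact interval, then eventually $KI$ contains no mean and $\zeta(KI)\le1$.*

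*Proof.* There are $X_0\in J$, $\delta>0$ and $\kappa'>\kappa_J$ such that $w>0$ on $[X_0-\delta,X_0+\delta]\times[-\kappa',\kappa']$. By (S2) and integration along vertical segments, for some $\gamma>0$ we eventually have

$$e^{-y^2/2}|f(a+iy)-f(a)|\le e^{-\gamma K^2}\qquad\text{if }|a-KX_0|\le\delta K,\ |y|\le\kappa'K.\tag{7}$$

Choose $\kappa''\in(\kappa_J,\kappa')$ and put $\ell=\pi/\kappa''$. The interval $K[X_0-\delta,X_0+\delta]$ contains $(\delta\kappa_J/\pi+o(1))K^2$ means, by (6). It also contains $(\delta\kappa''/\pi+o(1))K^2$ disjoint open intervals of length $2\ell/K$. One of these contains no mean. Let $a$ be its centre.

We use a test function of the kind familiar from the work of Ingham [I]. The first Dirichlet eigenvalue of $(-\kappa'/2,\kappa'/2)$ is $(\pi/\kappa')^2<\ell^2$. So there is a real even Schwartz function $g$, with $\hat g$ supported in this interval, such that $\int t^2g^2<\ell^2\int g^2$. Put $\psi(t)=(\ell^2-t^2)g(t)^2$. Then $\psi\le0$ outside $(-\ell,\ell)$, the transform $\hat\psi$ is supported in $[-\kappa',\kappa']$, and $\hat\psi(0)=\int\psi>0$. Fourier inversion and (7) give

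$$\begin{aligned}0&\ge\sum_i\psi\big(K(\mu_i-a)\big)\varphi(\mu_i-a)=\frac1{2\pi}\int\hat\psi(Y)\,e^{-K^2Y^2/2}f(a+iKY)\,dY\\&=\frac{\hat\psi(0)+o(1)}{\sqrt{2\pi}\,K}\,f(a)+O(e^{-\gamma K^2}).\end{aligned}$$

Hence $f(a)\to0$. Since $u(KX)$ is exponentially small, $f(KX)\to0$ locally uniformly on $J$. But $f\ge\varphi(0)$ at every mean, which proves the first claim.

Applying the first claim to a slightly larger interval, we see that $KI$ is eventually at distance more than $1$ from all means. There $f''>0$, which proves the second claim. □

In what follows, points chosen by a lower bound for $|u|$ are moved slightly, if necessary, so that Lemma 3 applies to them.

**Lemma 6.** *We have $\sup_x|E(x)|=O(K^2)$. If $\nu_\infty=0$, there are points $a=O(K)$ with $E(a)=o(K^2)$.*

*Proof.* We first prove the second claim together with the estimate $E(0)=O(K^2)$.

Suppose that $w\not\equiv\infty$. By (S3), for some constant $M>0$ each of the intervals $[-2K,-K]$ and $[K,2K]$ contains a point $a$ with $|u(a)|\ge e^{-MK^2}$. Fix $r>\sqrt{2M}$. By (3) and Lemmas 3 and 4,

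$$|E(a)|\le D+\nu[a-rK,a+rK].$$

This is $O(K^2)$, and it is $o(K^2)$ if $\nu_\infty=0$. The function $E$ increases only at the means, by at most $2$ at each. So the bounds at these two points give $E(0)=O(K^2)$.

Suppose that $w\equiv\infty$. By Lemma 5, the distance from $0$ to the means, divided by $K$, tends to infinity. If no mean is negative, then $E(0)=0$. Otherwise let $p$ be the largest negative mean and let $a=p+1$. For $\tau\le1$, the sum of the positive terms of $u(a,\tau)$, divided by the modulus of the term coming from $p$, is at most

$$\sum_{\mu_i>a}(\mu_i-a)\,e^{-((\mu_i-a)^2-1)/2}=o(1).$$

So $F(a)=0$. Since $f''>0$ on $(a,0]$, Lemma 3 gives $|E(0)|\le D+1=o(K^2)$.

If the uniform bound failed, we could translate the mixtures so that $|E(0)|/K^2\to\infty$ along a subsequence satisfying (4). This contradicts what we have just proved. □

By Lemma 6, the $\zeta$-measure of intervals of length $K$ is uniformly $O(K^2)$. Passing to a further subsequence, we may assume that $\zeta$, rescaled as $\nu$ was in (4), converges vaguely to a measure $\zeta_\infty$. By Helly's theorem we may also assume that $K^{-2}E(KX)\to E_\infty(X)$ in $L^1_{\rm loc}$. We call $(\nu_\infty,\zeta_\infty,w,E_\infty)$ a *limit* of the sequence. The function $E_\infty$ is bounded, and

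$$E_\infty'=2\nu_\infty-\zeta_\infty$$

in the sense of distributions. If $w\not\equiv\infty$, then $\zeta_\infty\le\rho$.

The next proposition says that, on average, a limit has at most two critical points per mean. Its proof bounds a mass by an area, an idea taken from the theory of partial balayage and quadrature domains [GS].

**Proposition 3.** *For every limit there are a locally Lipschitz function $m$ and a non-negative measure $\lambda$ such that*

$$E_\infty'=m''+\lambda,\qquad0\le m\le C_4,$$

*where $C_4$ is an absolute constant. If $\lambda=0$, then $E_\infty$ is constant and one of the following holds:*

*(i) $\nu_\infty=0$;*

*(ii) for some $\kappa>0$ we have $\nu_\infty=\frac{\kappa}{2\pi}dX$, $\ w(Z)\ge\frac12(\kappa-|Y|)_+^2$ for all $Z$, and $w(i\kappa/2)=\kappa^2/8$.*

*Proof.* If $w\equiv\infty$, then $\nu_\infty=\zeta_\infty=0$ by Lemma 5, and we take $m=0$, $\lambda=0$. Assume that $w\not\equiv\infty$.

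*Step 1: $\zeta_\infty$ is carried by the active components.* By Lemma 5, it gives no mass to the other components. If $w(X)=0$, then (5) and Jensen's formula show that the mean of $w$ over the circle of radius $2r$ about $X$ equals

$$r^2-\int_0^{2r}\rho(B(X,t))\,\frac{dt}t.$$

This mean is non-negative, so $\rho(B(X,r))\le r^2/\ln2$. A bounded part of $\{w=0\}\cap\mathbb R$ is covered by $O(1/r)$ such discs. Letting $r\to0$, we see that it has $\rho$-measure zero.

*Step 2: cutting off $w$.* For an active component $J$ put

$$v(X+iY)=\min_{|s|\le|Y|}w(X+is),\qquad v_J(Z)=\begin{cases}v(Z),&X\in J,\\0,&X\notin J.\end{cases}$$

These functions are lower semicontinuous, and $0\le v_J\le v\le w$.

Let $Z_0=X_0+iY_0$ with $Y_0\ge0$, and let the minimum defining $v(Z_0)$ be attained at $s_0\in[0,Y_0]$. Near $Z_0$ we have $v(Z)\le w(Z-i(Y_0-s_0))$, with equality at $Z_0$. By (5), the mean of $v$ over a small circle of radius $r$ about $Z_0$ is therefore at most $v(Z_0)+r^2/4$. The case $Y_0<0$ is symmetric. The same inequality holds for $v_J$, because $v$ vanishes on the vertical lines through the endpoints of $J$. Thus $v_J-Y^2/2$ is superharmonic, and $\Delta v_J\le1$.

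Since $J$ is active, $v_J$ vanishes outside $Q_J=\bar J\times[-\kappa_J,\kappa_J]$. Hence

$$\Delta v_J=\mathbf 1_{Q_J}-2\pi\eta_J\tag{8}$$

for a non-negative measure $\eta_J$ on $Q_J$.

*Step 3: $\eta_J\ge\rho$ on the real interval $J$.* Let $0\le\chi\in C_c^\infty(J)$ and

$$H(Y)=\int\chi(X)\,(w-v_J)(X+iY)\,dX.$$

By (S3), $H$ is continuous. Also $H\ge0$ and $H(0)=0$. By (5) and (8), $H''$ is a measure, and its atom at $0$ is $2\pi\int_{J\times\{0\}}\chi\,d(\eta_J-\rho)$. This atom equals $H'(0+)-H'(0-)$, which is non-negative.

*Step 4: the decomposition.* Put $m_J(X)=\frac1{2\pi}\int v_J(X+iY)\,dY$, and let $\bar\eta_J$ be the projection of $\eta_J$ to the real axis. By (6) and (8),

$$m_J''=2\nu_\infty|_J-\bar\eta_J.$$

We take the locally Lipschitz representative of $m_J$. It is non-negative and vanishes outside $J$.

If $|J|\le2$, then $m_J\le2\nu_\infty(J)|J|\le8$. If $|J|>2$, then $\kappa_J\le2\pi$ and $m_J''\le2$. In this case $v_J(X_0+7i)=0$ for every $X_0$, so the mean of $v_J$ over the disc of radius $15$ about this point is at most $15^2/8$. This bounds the integral of $m_J$ over $[X_0-1,X_0+1]$. On that interval $m_J+1-(X-X_0)^2$ is concave and non-negative, so it is at most twice its mean. In both cases $m_J\le C_4$.

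Summing over the active components, set

$$m=\sum_Jm_J,\qquad\lambda=\sum_J\big(\bar\eta_J-\zeta_\infty|_J\big)+2\nu_\infty|_{\mathbb R\setminus\bigcup J}.$$

The components are disjoint, so $0\le m\le C_4$. All terms of $\lambda$ are non-negative by Step 3, and $E_\infty'=m''+\lambda$ by Step 1. In particular $m''$ is a locally finite measure, so $m$ has a locally Lipschitz representative.

*Step 5: the case $\lambda=0$.* If no component is active, then $\nu_\infty=0$ and $m=0$, and we are in case (i).

Otherwise let $J$ be active and put $\kappa=\kappa_J$. By Step 3, $\eta_J$ has no mass off the real axis. So $\Delta v_J=\mathbf 1_{Q_J}$ in the upper half-plane, and $v_J$ is continuous there. The function $v_J-\frac12(\kappa-Y)_+^2$ is harmonic in $J\times(0,\infty)$ and vanishes for $Y>\kappa$. Hence it vanishes identically. At a finite endpoint of $J$ this would contradict the continuity of $v_J$. Therefore $J=\mathbb R$ and

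$$v=\tfrac12(\kappa-|Y|)_+^2\qquad\text{for }Y\ne0.$$

So $m$ is constant, and hence so is $E_\infty$. The definition of $v$ gives $w\ge\frac12(\kappa-|Y|)_+^2$ everywhere. Consequently, the minimum $v(i\kappa/2)=\kappa^2/8$ can be attained only at $s=\pm\kappa/2$. This is case (ii). □

**Proposition 4.** *If $\lambda=0$, then $E_\infty=0$.*

*Proof.* The measure $\zeta_\infty=2\nu_\infty$ has no atoms, so $K^{-2}E(KX)$ tends to the constant $E_\infty$ locally uniformly. It suffices to find, along a subsequence, points $a=O(K)$ with $E(a)=o(K^2)$. In case (i) they are given by Lemma 6. In case (ii) we will find points $a=O(K)$ with $F(a)=o(K^2)$, and Lemma 3 then finishes the proof.

*Step 1: the choice of $a$.* The subharmonic function $Y^2/2-w$ vanishes at $i\kappa/2$. By the sub-mean value inequality and (4), there are points $Z\to i\kappa/2$ with $|u(KZ)|\ge e^{-o(K^2)}$. We have $u=\varphi_{1/2}*u(\cdot,\frac12)$ and $|\varphi_{1/2}(x+iy)|=e^{y^2}\varphi_{1/2}(x)$. Also $u(x,\frac12)=O(K^2)$ for real $x$. Hence

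$$e^{-o(K^2)}\le e^{\kappa^2K^2/4+o(K^2)}\Big(\max_{|x|\le\kappa K}|u(x,\tfrac12)|+e^{-\kappa^2K^2+o(K^2)}\Big).$$

We can therefore choose $|a|\le\kappa K$ with $|u(a,\frac12)|\ge e^{-\kappa^2K^2/4-o(K^2)}$.

The function $u(a,\tau)$ is holomorphic for $\operatorname{Re}\tau>0$, and it is locally uniformly $O(K^2)$ there. Consider the subharmonic functions

$$s(\tau)=K^{-2}\ln|u(a,\tau)|+\tfrac12\kappa^2\operatorname{Re}\tau.$$

They satisfy $s(\frac12)\ge-o(1)$. By (S1) and (S2), a subsequence converges to a subharmonic function $s_\infty$ with $s_\infty(\frac12)\ge0$.

*Step 2: $s_\infty$ vanishes near $(0,1)$.* Put $\beta=1/(1-\tau)$. Let $U$ be the component containing $(0,1)$ of the open set

$$\{\tau:\operatorname{Re}\beta>1,\ \operatorname{Re}(\beta+1/\beta)>2\}.$$

It lies in the disc $|\tau-\frac12|<\frac12$. For $\tau\in U$, a termwise Gaussian integration gives

$$u(a,\tau)=K\sqrt{\frac\beta{2\pi}}\int_0^\infty\big(u(a+iKt)+u(a-iKt)\big)\,e^{-\beta K^2t^2/2}\,dt.$$

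Replace the part $[0,\kappa]$ of the path by the segments from $0$ to $\kappa/\beta$ and from $\kappa/\beta$ to $\kappa$. On them $0\le\operatorname{Re}t\le\kappa$. By (ii) and (S2), the integrand there has modulus at most $e^{K^2(P(t)+o(1))}$, where

$$P(t)=\operatorname{Re}\Big(\kappa t-\frac{\kappa^2}2-\frac{\beta t^2}2\Big)=-\frac{\kappa^2}2\operatorname{Re}\tau-\frac12\operatorname{Re}\big(\beta(t-\kappa/\beta)^2\big).$$

On the two segments, $\beta(t-\kappa/\beta)^2$ is a non-negative multiple of $1/\beta$ and of $\beta-2+1/\beta$, respectively. So $P(t)\le-\frac12\kappa^2\operatorname{Re}\tau$ on both. By (2), the integral over $[\kappa,\infty)$ has modulus at most $e^{K^2(P(\kappa)+o(1))}$, since $P(\kappa)=\frac12\kappa^2(1-\operatorname{Re}\beta)$.

These estimates are locally uniform in $U$, so $s_\infty\le0$ there. By the maximum principle, $s_\infty=0$ in $U$.

*Step 3: counting the zeros.* Fix $\delta\in(0,1)$. Upper semicontinuity gives $s_\infty(1)\ge0$, so the Riesz measure of $s_\infty$ has no atom at $1$. It therefore vanishes on $[\delta/2,1]$. Hence $u(a,\cdot)$ has $o(K^2)$ zeros in this interval.

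By (S3), there are points $\tau_0\in[\delta/2,\delta]$ with $s(\tau_0)\ge-o(1)$. At these points

$$|u(a,\tau_0)|\ge e^{-\kappa^2\delta K^2/2-o(K^2)}.$$

By (3), Lemma 4 applies with radius $2\kappa\delta K$. So $u(a,\cdot)$ has at most $(2\kappa^2\delta/\pi+o(1))K^2$ zeros in $(0,\tau_0]$. As $\delta$ is arbitrary, $F(a)=o(K^2)$. □

**Proposition 5.** *Every limit of an almost extremal sequence has $\lambda=0$, and so satisfies (i) or (ii).*

*Proof.* The function $\Lambda=E_\infty-m'$ has derivative $\lambda$, so it is non-decreasing. On any interval of length $T$, the averages of $\Lambda$ and $E_\infty$ differ by at most $C_4/T$. Hence $\Lambda$ has finite limits $e_\pm$ at $\pm\infty$, and $\lambda(\mathbb R)=e_+-e_-$.

The translates $E_\infty(\cdot+p)$ are uniformly bounded and have uniformly bounded local variation. Along some sequence $p\to+\infty$ they converge in $L^1_{\rm loc}$ to a function $\tilde E$. Every average of $\tilde E$ over an interval of length $T$ is within $C_4/T$ of $e_+$.

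By a diagonal choice, $\tilde E$ is the function $E_\infty$ of a limit of a translated subsequence of our mixtures. That subsequence is again almost extremal. Let $\tilde\Lambda$ and $\tilde\lambda$ be the corresponding function and measure. For every $T$, all averages of $\tilde\Lambda$ over intervals of length $T$ are within $2C_4/T$ of $e_+$. Since $\tilde\Lambda$ is monotone, it is constant, and $\tilde\lambda=0$.

Proposition 4 gives $\tilde E=0$, and hence $e_+=0$. In the same way $e_-=0$. Thus $\lambda=0$. □

*Proof of Theorem 1.* Part (b) follows from Lemma 1 and Proposition 2, with $b$ close to $2$. The lower bound in (a) is trivial for $L\le\sqrt n$ if $C\ge2$. For larger $L$ it follows from Proposition 1, since $n/L\to\infty$ in the range of (a). It remains to prove the upper bound.

*Step 1.* Suppose that it fails for some $\epsilon$. Then there is a sequence of mixtures with $n\to\infty$, with spread at most $L$, and with

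$$L\le(\pi\sqrt2-\epsilon)\frac n{\sqrt{\ln n}},\qquad D-1=o\big(\min\{n,n^2/L^2\}\big).\tag{9}$$

Replacing $L$ by $\max\{L,\sqrt n\}$, we may assume that $K\le\sqrt n\le L\le n$. Covering the means by intervals of length $K$ gives

$$n\le K^2(L/K+1)\le2KL.$$

So $K\ge n/(2L)\to\infty$ and $D=o(K^2)$. The sequence is almost extremal.

*Step 2.* Consider the averaged density $g(x)=K^{-1}\int_x^{x+K}f$. We claim that

$$\sup_x\,e^{2\pi^2g(x)^2}|g'(x)|\le e^{o(K^2)}.\tag{10}$$

Otherwise, after translating and passing to a subsequence, the expression at $x=0$ exceeds $e^{\delta K^2}$ for some fixed $\delta>0$, and the sequence has a limit. Note that $|g'(0)|\le\max_{[0,K]}|u|$. By Proposition 5 there are two cases.

In case (i), $g(0)=o(K)$, and $g'(0)=O(K^2)$ by (2). In case (ii), $g(0)=(\frac\kappa{2\pi}+o(1))K$, and (S2) gives $|g'(0)|\le e^{-\kappa^2K^2/2+o(K^2)}$. In both cases the expression at $0$ is at most $e^{o(K^2)}$. This contradiction proves (10).

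*Step 3.* Let $G=\max g$. Some interval of length $K$ contains $K^2$ means, and each of them contributes at least $1/3$ to the integral of $f$ over that interval. Hence $G\ge K/3$.

The maximum of $g$ is attained in $[\mu_1-K,\mu_n]$, whereas $g(\mu_1-K-L)\le n\varphi(L)\le1$. So $g$ rises from $1$ to $G$ within a distance $3L$. Integrating (10), we obtain

$$e^{2\pi^2(G-1)^2}\le\int_1^Ge^{2\pi^2t^2}\,dt\le3L\,e^{o(G^2)},$$

and therefore

$$(2\pi^2-o(1))\,G^2\le\ln L\le\ln n.\tag{11}$$

In particular $K\le3G=o(L)$. The integral of $g$ over $[\mu_1-2K,\mu_n+K]$ is $n-o(n)$, so $G\ge(1-o(1))\,n/L$. Substituting this into (11) gives

$$L\ge(\pi\sqrt2-o(1))\frac n{\sqrt{\ln n}},$$

which contradicts (9). □
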